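# EXACT CONTRACTION FACTOR OF THE MODIFIED PROJECTION METHOD FOR STRONGLY PSEUDOMONOTONE KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a worst-case analysis of the modified projection method for Ky Fan inequalities. The bifunction is $\gamma$-strongly pseudomonotone, Lipschitz-type continuous with constants $c_1,c_2$, and convex and lower semicontinuous in its second argument. We obtain an explicit factor by which each iteration reduces the distance to the solution. For $\gamma^2<4c_1c_2$ we prove that this factor is best possible at every admissible stepsize, and that no larger stepsize gives a uniform contraction. If in addition $c_2<\gamma$, linear convergence nevertheless persists on a strictly larger interval of constant stepsizes. For $\gamma$-strongly pseudomonotone, $L$-Lipschitz variational inequalities with $\gamma<L$ and constant stepsize $\lambda<2\gamma/L^2$, we show that the exact worst-case asymptotic rate is $\sqrt{1-2\lambda\gamma+\lambda^2L^2}$, as in the strongly monotone case.

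2020 Mathematics Subject Classification: 65K10, 65K15, 90C33.

Keywords and phrases: Ky Fan inequalities, projection method, strong pseudomonotonicity, exact contraction factor.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$, the Ky Fan inequality, or equilibrium problem, reads:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1.1}$$

The choice $f(x,y)=\langle F(x),y-x\rangle$ with $F:C\to\mathcal H$ gives the variational inequality:

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge 0 \text{ for all } y\in C. \tag{1.2}$$

Mastroeni's auxiliary principle [11] leads to the modified projection method

$$x^{k+1}=T_{\lambda_k}(x^k),\qquad T_\lambda(x):=\operatorname{argmin}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2:\ y\in C\Big\}. \tag{1.3}$$

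For (1.2) one has $T_\lambda(x)=Pr_C(x-\lambda F(x))$, where $Pr_C$ is the metric projection. Let $F$ be $L$-Lipschitz and $0<\lambda<2\gamma/L^2$. If $F$ is $\gamma$-strongly monotone, the classical contraction factor is $\sqrt{1-2\lambda\gamma+\lambda^2L^2}$ (see [6]). For $\gamma$-strongly pseudomonotone $F$, Khanh and Vuong [10] obtained the larger factor $(1+2\lambda\gamma-\lambda^2L^2)^{-1/2}$.

Anh and Tuan [2, Theorem 2.3] treated $\gamma$-strongly pseudomonotone bifunctions with Lipschitz-type constants $c_1,c_2$. For $c_2<\gamma$ and $\lambda_k<1/(2c_1)$ they proved

$$[1+2\lambda_k(\gamma-c_2)]\,\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2. \tag{1.4}$$

Estimates of this form also appear in [5, 12]. Hieu [8] and Vuong and Strodiot [15] analyzed related schemes under the stronger Lipschitz-type condition with error term $L\|x-y\|\|y-z\|$, to which the argument of [10] carries over. Under Mastroeni's condition, the analysis in [8, Remark 5.7] again requires $c_2<\gamma$. Extragradient-type and golden ratio methods also converge linearly [1, 9], but they are different iterations.

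These results are upper estimates. For monotone operators, exact contraction factors can be found by interpolating worst-case data with an operator of the given class (see [4, 14] for this approach). We know of no such result for pseudomonotone bifunctions. This leads to the question: *what is the best constant in* (1.4), *for which stepsizes does such an estimate exist, and does it describe the behavior of* (1.3) *over many iterations?*

Put $L=2\sqrt{c_1c_2}$. We prove the following.

* Theorem 2.3 replaces (1.4) by an estimate with a factor $q(\lambda)$, valid on an interval $(0,\Lambda)$ for all $\gamma,c_1,c_2>0$. It is strictly stronger than (1.4) wherever (1.4) applies. The main point is the converse: if $\gamma<L$, then neither $q(\lambda)$ nor $\Lambda$ can be improved. This follows from an interpolation construction on a triangle.
* If $c_2<\gamma<L$, Theorem 2.4 gives linear convergence for a range of constant stepsizes beyond $\Lambda$.
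* If $\gamma<L$ and the stepsize is constant, Theorem 2.5 and Corollary 2.6 improve the rate of [10] asymptotically to the strongly monotone rate, which is optimal. This covers problem (1.2) and two classes of mixed variational inequalities.

Section 2 contains the method and these theorems. Section 3 gives examples that limit the rate and the stepsize, and compares the estimates numerically.

## 2. Modified Projection Method

We write $t_+=\max\{t,0\}$.

**Definition 2.1.** Let $\gamma,c_1,c_2>0$. A bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal belongs to the class $\mathcal F(\gamma,c_1,c_2)$ if the following hold for all $x,y,z\in C$:

(A1) *strong pseudomonotonicity*: $f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\|x-y\|^2$;

(A2) *Lipschitz-type continuity*: $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous.

These are the hypotheses used in [2], with subdifferentiability weakened to lower semicontinuity. Under (A3) the point $y=T_\lambda(x)$ is well defined and satisfies (see [3, Proposition 12.26])

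$$\langle x-y,z-y\rangle\le\lambda[f(x,z)-f(x,y)]\qquad\forall z\in C. \tag{2.1}$$

With the convention $2/0=+\infty$, set

$$L=2\sqrt{c_1c_2},\qquad \Lambda=\begin{cases}2\gamma/L^2,&\gamma\le c_2,\\[1mm] 2/(4c_1+c_2-\gamma)_+,&\gamma>c_2.\end{cases}$$

For finite $\lambda\in(0,\Lambda]$, set

$$q(\lambda)=\begin{cases}\dfrac1{\sqrt{1+2\lambda\gamma-\lambda^2L^2}},&2\lambda c_1\le1,\\[4mm] \dfrac{2\lambda c_1}{1-2\lambda c_1+\sqrt{1+4\lambda^2c_1(\gamma-c_2)}},&2\lambda c_1>1.\end{cases} \tag{2.2}$$

In the first case $\lambda L^2\le2\gamma$, with equality only if $\lambda=\Lambda$. The second case occurs only if $\gamma>c_2$. There $q(\lambda)=\theta/(1-\theta)$, where $\theta$ is the positive root of

$$\theta+\lambda(\gamma-c_2)\theta^2=\lambda c_1, \tag{2.3}$$

and $\theta<1/2$ exactly when $\lambda<\Lambda$. The two formulas agree at $2\lambda c_1=1$. Hence $q$ is continuous, $q<1$ on $(0,\Lambda)$, and $q(\Lambda)=1$ if $\Lambda$ is finite. Since $L\le c_1+c_2$, the number $\Lambda$ is finite whenever $\gamma<L$.

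**Algorithm 2.2.** Fix a tolerance $\varepsilon>0$ and stepsizes with $0<a\le\lambda_k\le b<\Lambda$. Let $\delta=\max_{[a,b]}q<1$.

*Step 0.* Take $x^0\in C$ and $k=0$.

*Step 1.* Compute $x^{k+1}=T_{\lambda_k}(x^k)$.

*Step 2.* If $\|x^k-x^{k+1}\|\le\varepsilon(1-\delta)/\delta$, return $x^{k+1}$. Otherwise increase $k$ by one and repeat Step 1.

Convergence statements refer to the sequence obtained without the stopping test.

**Theorem 2.3.** (i) *Let $f\in\mathcal F(\gamma,c_1,c_2)$. Then* (1.1) *has a unique solution $x^*$, and*

$$\|T_\lambda(x)-x^*\|\le q(\lambda)\|x-x^*\|\qquad\forall x\in C,\ \lambda\in(0,\Lambda). \tag{2.4}$$

*The sequence of Algorithm* 2.2 *converges strongly to $x^*$, with*

$$\|x^{k+1}-x^*\|\le\frac{\delta^{k+1}}{1-\delta}\|x^0-x^1\|,\qquad \|x^{k+1}-x^*\|\le\frac{\delta}{1-\delta}\|x^k-x^{k+1}\|.$$

(ii) *Let $\gamma<L$. Suppose that either $0<\lambda\le\Lambda$ and $q'<q(\lambda)$, or $\lambda>\Lambda$ and $q'<1$. Then there are a triangle $C\subset\mathbb R^2$, a continuous $f\in\mathcal F(\gamma,c_1,c_2)$ on $C$ and a point $x\in C$ such that*

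$$\|T_\lambda(x)-x^*\|>q'\|x-x^*\|.$$

Under the hypotheses of (1.4), the number $q(\lambda)^{-2}$ exceeds $1+2\lambda(\gamma-c_2)$ by $2\lambda c_2(1-2\lambda c_1)>0$.

**Proof.** *Step 1: existence and uniqueness.* Existence is known under a continuity assumption in the first variable [13]. We use the classical argument of Fan and Minty, with (A2) in place of that assumption.

For $y\in C$ let $S(y)=\{x\in C: f(y,x)+\gamma\|x-y\|^2\le0\}$. This set is closed and convex. It is bounded because $f(y,\cdot)$ has a continuous affine minorant, so it is weakly compact. If $x$ is a convex combination of $y_1,\dots,y_n\in C$, then (A3) gives $f(x,y_i)\ge0$ for some $i$, and (A1) gives $x\in S(y_i)$. Fan's lemma [7] states that compact sets with this covering property have a common point $x^*$. In particular, $f(y,x^*)\le0$ for all $y\in C$.

Let $z\in C$ and $z_t=x^*+t(z-x^*)$, $0<t\le1$. From $0\le(1-t)f(z_t,x^*)+tf(z_t,z)$ we get $f(z_t,z)\ge0$. Applying (A2) to $(z_t,x^*,z)$ and letting $t\to0$ gives $f(x^*,z)\ge-c_2\|z-x^*\|^2$. This holds for every $z\in C$, hence also for $z_t$, so

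$$tf(x^*,z)\ge f(x^*,z_t)\ge-c_2t^2\|z-x^*\|^2.$$

Dividing by $t$ and letting $t\to0$ shows that $x^*$ solves (1.1). By (A1),

$$\Phi(u):=-f(u,x^*)\ge\gamma\|u-x^*\|^2\qquad\forall u\in C, \tag{2.5}$$

which also proves uniqueness.

*Step 2: the upper estimate.* Let $\lambda>0$, $y=T_\lambda(x)$, and

$$R=\|x-x^*\|,\qquad r=\|y-x^*\|,\qquad d=\|x-y\|.$$

Take $z=y+t(x^*-y)$ with $0<t\le1$ in (2.1). By (A2) and the convexity of $f(y,\cdot)$,

$$t\langle x-y,x^*-y\rangle\le\lambda\big[-t\Phi(y)+c_1d^2+c_2t^2r^2\big].$$

Since $2\langle x-y,x^*-y\rangle=d^2+r^2-R^2$, this becomes

$$(1-2\lambda c_2t)r^2+2\lambda\Phi(y)\le R^2+\Big(\frac{2\lambda c_1}{t}-1\Big)d^2. \tag{2.6}$$

Now let $\lambda<\Lambda$. If $2\lambda c_1\le1$, then (2.5) and (2.6) with $t=2\lambda c_1$ give (2.4). Otherwise take $t=1$ and use (2.5) and $d\le R+r$ to obtain

$$r(R+r)+\lambda(\gamma-c_2)r^2\le\lambda c_1(R+r)^2.$$

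By (2.3), $r\le\theta(R+r)$, which is again (2.4).

Thus $\|x^{k+1}-x^*\|\le\delta\|x^k-x^*\|$. The triangle inequality then gives $(1-\delta)\|x^k-x^*\|\le\|x^k-x^{k+1}\|$, and both error estimates follow. This proves (i).

*Step 3: interpolation.* From now on $\gamma<L$. Suppose that $x=(\xi,\eta)\in\mathbb R^2$ with $\eta>0$ and $p\in\mathbb R$ satisfy

$$\lambda p<\xi-1, \tag{2.7}$$

$$(t-t')(\gamma t-p)<c_1\big[(t-\xi)^2+\eta^2\big]+c_2(t-t')^2\qquad\forall t,t'\in[0,1]. \tag{2.8}$$

Let $C$ be the triangle with vertices $0$, $y=(1,0)$ and $x$. We construct a continuous $f\in\mathcal F(\gamma,c_1,c_2)$ on $C$ with $x^*=0$ and $T_\lambda(x)=y$.

By compactness, there is $\mu\in(\gamma,L)$ such that (2.8) holds with $\mu$ in place of $\gamma$. Put $m=\mu\xi-p$, and $s(u)=u_2/\eta$ for $u=(u_1,u_2)$. Then the inequality

$$\mu\langle u-v,z-v\rangle+m(v_1-z_1)<c_1\|u-v\|^2+c_2\|v-z\|^2 \tag{2.9}$$

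holds for $u=x$ and $v,z\in[0,y]$. On $C$, the function $s$ equals $1$ only at $x$ and vanishes only on $[0,y]$. By compactness again, there is $\nu\in(0,1/5]$ such that (2.9) holds for all $u,v,z\in C$ with

$$s(u)\ge1-3\nu,\qquad s(v)\le3\nu,\qquad s(z)\le3\nu.$$

Define

$$M=\max_{z\in C}\,[1+m(1-z_1)]\ge1,\qquad E=M/\nu,\qquad K=E/\nu.$$

A last parameter $P$ will be taken large, with all the preceding ones fixed. Let $\sigma(u)=s(u)+\mu\|u\|^2/(2P)$, also written $\sigma_u$. For large $P$ we have $s\le\sigma\le s+\nu$ on $C$, and so $0\le\sigma\le2$. Set

$$\begin{aligned}
f_0(u,v)&=P\,[s(v)-s(u)]+\mu\langle u,v-u\rangle=P(\sigma_v-\sigma_u)-\tfrac\mu2\|u-v\|^2,\\
f_1(u,v)&=K(1+\sigma_u)(\sigma_v-\sigma_u)+4K(\sigma_v-\sigma_u)_+,\\
f_2(u,v)&=\big[1+m(1-v_1)-E(1-\sigma_u+\sigma_v)\big]_+,
\end{aligned}$$

and $f=f_0+f_1+f_2$. The term $f_2$ adjusts the slope of $f(x,\cdot)$ along $[0,y]$, and $f_1$ compensates for its effect on (A2). Since $M\le E$,

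$$0\le f_2(u,v)\le E(\sigma_u-\sigma_v)_+. \tag{2.10}$$

Hence $f(u,u)=0$. All three terms of $f(0,v)$ are nonnegative, so $0$ solves (1.1).

*Verification of* (A3). The function $f_0(u,\cdot)$ is affine. The function $(f_1+f_2)(u,\cdot)$ is the maximum of $f_1(u,\cdot)$ and of $f_1(u,\cdot)-E\sigma(\cdot)$ plus an affine function. Because $K\ge E$, both $f_1(u,\cdot)$ and $f_1(u,\cdot)-E\sigma(\cdot)$ are convex nondecreasing functions of the convex function $\sigma$. So $f(u,\cdot)$ is convex.

*Verification of* (A1). If $\sigma_v\le\sigma_u$, then $(f_1+f_2)(u,v)\le0$ by (2.10). If $\sigma_v\ge\sigma_u$, then $(f_1+f_2)(u,v)\le7K(\sigma_v-\sigma_u)$. Therefore $f(u,v)\ge0$ forces

$$\sigma_v\ge\sigma_u\qquad\text{and}\qquad(P+7K)(\sigma_v-\sigma_u)\ge\tfrac\mu2\|u-v\|^2.$$

In that case, since $\mu>\gamma$, for large $P$ we have

$$f(v,u)\le f_0(v,u)\le-\frac\mu2\Big(1+\frac P{P+7K}\Big)\|u-v\|^2\le-\gamma\|u-v\|^2.$$

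*Verification of* (A2). Fix $u,v,z\in C$ and put $D_i=f_i(u,z)-f_i(u,v)-f_i(v,z)$. Since $\mu<L$,

$$D_0=\mu\langle u-v,z-v\rangle\le c_1\|u-v\|^2+c_2\|v-z\|^2. \tag{2.11}$$

With $\alpha=\sigma_v-\sigma_u$ and $\beta=\sigma_z-\sigma_v$,

$$D_1=-K\alpha\beta+4K\big[(\alpha+\beta)_+-\alpha_+-\beta_+\big].$$

The bracket vanishes if $\alpha\beta\ge0$. Otherwise it equals $-\min\{|\alpha|,|\beta|\}\le-|\alpha\beta|/2$. In both cases

$$D_1\le-K|\alpha||\beta|. \tag{2.12}$$

If $f_2(u,z)=0$, then $D_2\le0$ and (A2) follows. Suppose that $f_2(u,z)>0$. Then $1-\sigma_u+\sigma_z<M/E=\nu$, so $\sigma_u>1-\nu$ and $\sigma_z<2\nu$. There are two cases.

* If $\sigma_v>3\nu$, then $|\beta|\ge\nu$, and $D_1\le-E|\alpha|$ by (2.12). Also $D_2\le f_2(u,z)-f_2(v,z)\le E|\alpha|$. Thus $D_1+D_2\le0$, and (2.11) gives (A2).
* If $\sigma_v\le3\nu$, then $|\alpha|\ge1-4\nu\ge\nu$, and $D_1\le-E|\beta|$. Also $D_2\le f_2(u,z)-f_2(u,v)\le m(v_1-z_1)+E|\beta|$. Thus $D_0+D_1+D_2$ is at most the left side of (2.9). That inequality applies, because $s(u)>1-2\nu$ and $s(v),s(z)\le3\nu$.

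*Verification of $T_\lambda(x)=y$.* We have $\sigma_y<\sigma_x$, and the bracket defining $f_2(x,y)$ equals $1+O(1/P)$. So for large $P$ the convex function $J(z)=\lambda f(x,z)+\frac12\|z-x\|^2$ is smooth near $y$, and

$$\nabla J(y)=\big(\lambda p+1-\xi+O(1/P),\ \ \lambda P/\eta+O(1)\big).$$

For large $P$, condition (2.7) gives $\langle\nabla J(y),0-y\rangle>0$, and also $\langle\nabla J(y),x-y\rangle=\lambda P+O(1)>0$. Hence $y$ minimizes $J$ on $C$.

*Step 4: extremal data.* Let $\lambda\le\Lambda$. It suffices to find $\xi$ and $\eta_0\ge0$ with $\xi^2+\eta_0^2=q(\lambda)^{-2}$ such that the non-strict form of (2.8) holds for $\eta_0$ and $p_0=(\xi-1)/\lambda$. Indeed, for each $\eta>\eta_0$, conditions (2.7) and (2.8) then hold for some $p$ slightly smaller than $p_0$. Step 3 produces the ratio $\|y\|/\|x\|=(\xi^2+\eta^2)^{-1/2}$, which tends to $q(\lambda)$ as $\eta\downarrow\eta_0$.

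If $2\lambda c_1\le1$, take

$$p_0=\gamma-\lambda L^2\in[-\gamma,\gamma),\qquad \xi=1+\lambda p_0,\qquad \eta_0=\lambda\sqrt{L^2-p_0^2}.$$

Then $\xi^2+\eta_0^2=1+2\lambda\gamma-\lambda^2L^2$. For $t\in[0,1]$,

$$L^2\big[(t-\xi)^2+\eta_0^2\big]-(\gamma t-p_0)^2=(L^2-\gamma^2)(1-t)^2+2\lambda L^2(2\gamma-\lambda L^2)(1-t)\ge0.$$

The non-strict form of (2.8) now follows from the elementary inequality $LAB\le c_1A^2+c_2B^2$.

If $2\lambda c_1>1$, take $R=1/q(\lambda)\ge1$, $\xi=-R$ and $\eta_0=0$. Equation (2.3) with $\theta=1/(1+R)$ gives

$$-p_0=(1+R)/\lambda=c_1(1+R)^2+c_2-\gamma.$$

From $c_2<\gamma<L$ we get $c_2<4c_1$, hence $\gamma-p_0>2c_2$. As $-p_0>0$, it follows that $\gamma t-p_0\ge2c_2t$ on $[0,1]$. Consequently $\tau\mapsto\tau(\gamma t-p_0)-c_2\tau^2$ is increasing for $\tau\le t$, and only $t'=0$ needs to be checked. For that value,

$$c_1(t+R)^2+c_2t^2-t(\gamma t-p_0)=(1-t)\big[c_1(R^2-t)+(\gamma-c_2)t\big]\ge0.$$

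Finally, the data chosen for $\lambda=\Lambda$ have $p<0$. They therefore satisfy (2.7) for every $\lambda>\Lambda$ as well, and (2.8) does not involve $\lambda$. Since $q(\Lambda)=1$, this proves (ii). □

By part (ii), convergence beyond $\Lambda$ cannot come from a uniform contraction of the distance. We obtain it by adding a multiple of $\Phi$ to the squared distance.

**Theorem 2.4.** *Let $f\in\mathcal F(\gamma,c_1,c_2)$ with $c_2<\gamma$, and let*

$$\frac1{2c_1}<\lambda<\Lambda_1:=\frac{2\gamma-c_2}{2\gamma c_1},\qquad w=\frac{2\lambda c_1-1}{1-\lambda c_1},\qquad \kappa=\frac{\lambda[2\gamma-(2+w)c_2]}{1+w\lambda\gamma}.$$

*Then $\kappa>0$, and for every $x^0\in C$ the sequence $x^{k+1}=T_\lambda(x^k)$ satisfies*

$$\|x^k-x^*\|^2\le(1+\kappa)^{-k}\big[\|x^0-x^*\|^2-w\lambda f(x^0,x^*)\big].$$

*If also $\gamma<L$, then $\Lambda_1>\Lambda$.*

**Proof.** We have $w>0$ and $2+w=1/(1-\lambda c_1)$, so $\lambda<\Lambda_1$ gives $\kappa>0$. Keep the notation of Step 2 above. Taking $z=x$ in (2.1) gives $\lambda f(x,y)\le-d^2$. Then (A2) for $(x,y,x^*)$ yields

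$$\lambda\Phi(y)\le\lambda\Phi(x)-(1-\lambda c_1)d^2+\lambda c_2r^2.$$

Add $w$ times this inequality to (2.6) with $t=1$. The terms in $d^2$ cancel, and with $V(u)=\|u-x^*\|^2+w\lambda\Phi(u)$ we get

$$[1-(2+w)\lambda c_2]\,r^2+(2+w)\lambda\Phi(y)\le V(x).$$

The left side minus $(1+\kappa)V(y)$ equals

$$(2-\kappa w)\lambda\Phi(y)-[\kappa+(2+w)\lambda c_2]r^2=(2-\kappa w)\lambda\,[\Phi(y)-\gamma r^2].$$

This is nonnegative, by (2.5) and $\kappa w<2$. Hence $(1+\kappa)V(y)\le V(x)$, which gives the estimate.

The last assertion follows from

$$(2\gamma-c_2)(4c_1+c_2-\gamma)-4\gamma c_1=(\gamma-c_2)(4c_1+c_2-2\gamma)$$

and $4c_1+c_2\ge2L>2\gamma$. □

We now turn to bifunctions of the form

$$f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x), \tag{2.13}$$

where $F:C\to\mathcal H$ is $L$-Lipschitz and $g:C\to\mathbb R$ is convex and lower semicontinuous. The Cournot–Nash bifunction [2, (3.5)] has this form with a quadratic $g$. Condition (A2) holds whenever $4c_1c_2=L^2$. If $f$ satisfies (A1), the choice $c_2=\gamma$ in Theorem 2.3 gives linear convergence for $0<\lambda<2\gamma/L^2$.

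The upper estimates so far used (A1) only through (2.5). Applying it to a suitable pair of points near the solution gives a better rate.

**Theorem 2.5.** *Let the bifunction* (2.13) *be $\gamma$-strongly pseudomonotone with $\gamma<L$. Let $0<\lambda<2\gamma/L^2$ and $\rho=\sqrt{1-2\lambda\gamma+\lambda^2L^2}$. Assume one of the following:*

(a) $g=0$;

(b) *$g(x)=\langle Qx,x\rangle$ for a bounded self-adjoint positive semidefinite operator $Q$, and $2\gamma^2\le L^2$;*

(c) *$\beta:=\lim_{t\downarrow0}f(x^*,x^*+t(z-x^*))/t>0$ for some $z\in C$.*

*Then for every $x^0\in C$ the sequence $x^{k+1}=T_\lambda(x^k)$ satisfies $\sup_k\rho^{-k}\|x^k-x^*\|<\infty$.*

**Proof.** Note that $0<1-\gamma^2/L^2\le\rho^2<1$. Translate so that $x^*=0$, and put $G(u)=F(u)-F(0)$ and $h(u)=f(0,u)\ge0$. Then

$$f(u,u')=\langle G(u),u'-u\rangle+h(u')-h(u).$$

For $x\in C$ let $v=x-\lambda G(x)$. The point $y=T_\lambda(x)$ minimizes $\lambda h+\frac12\|\cdot-v\|^2$ on $C$.

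*Case 1:* (c) *fails.* Then (a) or (b) holds, so $h(u)=\ell(u)+\langle Qu,u\rangle$ with $\ell$ linear, where $Q=0$ under (a). Since $h\ge0$, we have $\ell\ge0$ on $C$. The failure of (c) then gives $\ell=0$ on $C$.

Thus $t\mapsto\lambda t^2h(y)+\frac12\|ty-v\|^2$ attains its minimum over $[0,1]$ at $t=1$. This gives $\|y\|^2+2\lambda h(y)\le\langle v,y\rangle$. Moreover, (2.5) says that $\langle G(x),x\rangle\ge\gamma\|x\|^2-h(x)$. Hence

$$\|y\|^2+4\lambda h(y)\le\|v\|^2\le\rho^2\|x\|^2+2\lambda h(x)\le\rho^2\big[\|x\|^2+4\lambda h(x)\big].$$

The last inequality holds because $h=0$ under (a) and $\rho^2\ge1/2$ under (b). Iterating proves the claim.

*Case 2:* (c) *holds.* Inequality (2.1) at the point $0$ gives $\|y\|^2+\lambda h(y)\le\langle v,y\rangle$, so

$$\|y\|^2+2\lambda h(y)\le\|v\|^2\le(1+\lambda L)^2\|x\|^2. \tag{2.14}$$

By convexity, $h(tz)\ge\beta t$ on $[0,1]$. Put $t_1=2h(x)/\beta$. Suppose that $\|x\|$ and $h(x)$ are so small that $t_1\le1$ and $L\|z\|(\|x\|+t_1\|z\|)\le\beta/2$. Making $h(x)$ smaller if necessary, we may assume $t_1<1$. Then $f(0,x)\ge0$ and

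$$f(t_1z,x)\le Lt_1\|z\|(\|x\|+t_1\|z\|)+h(x)-\beta t_1\le0.$$

The function $t\mapsto f(tz,x)$ is continuous on $[0,t_1]$, so $f(u,x)=0$ for some $u\in[0,t_1z]$. By (A1),

$$\langle G(x)-G(u),x-u\rangle=-f(u,x)-f(x,u)\ge\gamma\|x-u\|^2.$$

It follows that $\|x-u-\lambda(G(x)-G(u))\|\le\rho\|x-u\|$. Therefore

$$\|v\|\le\rho\|x-u\|+\|u-\lambda G(u)\|\le\rho\|x\|+(2+\lambda L)\frac{2\|z\|}{\beta}\,h(x). \tag{2.15}$$

Let $r_k=\|x^k\|$. Theorem 2.3 gives $\sum r_k<\infty$, and (2.14) gives $h(x^k)=O(r_{k-1}^2)$. So (2.15) applies to $x=x^k$ for all large $k$. Together with (2.14) it yields

$$r_{k+1}\le\rho r_k+Br_{k-1}^2$$

with $B$ independent of $k$. The numbers $N_k=\max_{j\le k}\rho^{-j}r_j$ thus satisfy $N_{k+1}\le(1+B\rho^{-2}r_{k-1})N_k$ for large $k$. Since $\sum r_k<\infty$, they are bounded. □

Case (a), together with Example 3.1 below, determines the asymptotic rate for problem (1.2).

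**Corollary 2.6.** *Let $F:C\to\mathcal H$ be $\gamma$-strongly pseudomonotone and $L$-Lipschitz with $\gamma<L$, and let $0<\lambda<2\gamma/L^2$. For $x^0\in C$, the iterates $x^{k+1}=Pr_C(x^k-\lambda F(x^k))$ satisfy*

$$\|x^k-x^*\|\le N\,(1-2\lambda\gamma+\lambda^2L^2)^{k/2},$$

*where $N$ depends on the problem, $\lambda$ and $x^0$, but not on $k$. No smaller rate is valid for all such problems.*

At $\lambda=\gamma/L^2$ this rate is $(1-\gamma^2/L^2)^{1/2}$, while [10] gives $(1+\gamma^2/L^2)^{-1/2}$. As $\gamma/L\to1$, the first tends to $0$ and the second to $1/\sqrt2$.

## 3. Illustrative Examples and Numerical Comparison

The first example is the classical rotation.

**Example 3.1.** Let $\gamma<L=2\sqrt{c_1c_2}$, $C=\mathbb R^2=\mathbb C$ and $F(x)=(\gamma+i\sqrt{L^2-\gamma^2})\,x$. This map is $\gamma$-strongly monotone and $L$-Lipschitz, so $f(x,y)=\langle F(x),y-x\rangle$ belongs to $\mathcal F(\gamma,c_1,c_2)$. The iterates satisfy

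$$\|x^{k+1}\|^2=(1-2\lambda\gamma+\lambda^2L^2)\|x^k\|^2.$$

Thus the rate in Corollary 2.6 is attained. For $\lambda\ge2\gamma/L^2$ and $x^0\ne0$, the method does not converge.

**Example 3.2.** Theorem 2.5 needs some restriction when $g\neq0$. Let $C=[0,\infty)$, $F=0$ and $g(x)=\gamma x^2$. Then (A1) holds and $T_\lambda(x)=x/(1+2\lambda\gamma)$. For $\lambda=\gamma/L^2$ and $L\downarrow\gamma$, this rate tends to $1/3$, whereas $\rho\to0$.

The bound $2\gamma/L^2$ of Example 3.1 tends to infinity as $c_2\to0$. The next example shows that the range of convergent stepsizes nevertheless stays of order $1/c_1$.

**Example 3.3.** On $C=\mathbb R$ let

$$f(x,z)=\max\{x(z-x),\ 18x(z-x),\ 7z^2-9x^2\}.$$

Clearly $f(x,x)=0$ and (A3) holds. If $f(x,z)\ge0$, then $|z|\ge|x|$. In that case $z(x-z)\le-\frac12(x-z)^2$ and $7x^2-9z^2\le-2z^2\le-\frac12(x-z)^2$. So (A1) holds with $\gamma=1/2$.

To check (A2), let $\varphi$ be one of the three functions that attains the maximum at $(x,z)$. We claim that $-\partial_1\varphi(x,z)=\tau x$ for some $\tau\in[1,18]$. For $x=0$ this is immediate. Otherwise homogeneity lets us take $x=1$.

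* The first function is active only for $-1\le z\le1$, and then $\tau=2-z$.
* The second is active only for $1\le z<1.9$, and then $\tau=18(2-z)$.
* For the third, $\tau=18$.

This proves the claim. Since $\varphi(\cdot,z)$ is quadratic with leading coefficient at least $-18$,

$$f(y,z)\ge\varphi(y,z)\ge f(x,z)-\tau x(y-x)-18(y-x)^2\ge f(x,z)-f(x,y)-18(y-x)^2.$$

So (A2) holds with $c_1=18$ and every $c_2>0$.

The subdifferential of $f(1,\cdot)$ at $-1$ is $[-14,1]$, which contains $2/\lambda$ for all $\lambda\ge2$. For these stepsizes $T_\lambda(1)=-1$ and, by symmetry, $T_\lambda(-1)=1$. Multiplying $f$ by $c_1/18$ gives a member of $\mathcal F(\gamma,c_1,c_2)$, for any $\gamma\le c_1/36$, on which the method cycles whenever $\lambda\ge36/c_1$.

Let $\lambda^*$ be the largest number such that every constant stepsize in $(0,\lambda^*)$ gives convergence for all problems in $\mathcal F(\gamma,c_1,c_2)$ and all starting points. For $\gamma<L$, Theorems 2.3 and 2.4 and Examples 3.1 and 3.3 show that

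$$\lambda^*=\frac{2\gamma}{L^2}\quad\text{if }\gamma\le c_2,\qquad\quad \frac1{2c_1}<\Lambda<\Lambda_1\le\lambda^*\le\min\Big\{\frac{2\gamma}{L^2},\frac{72}{c_1}\Big\}\quad\text{if }\gamma>c_2.$$

For the last bound, use Example 3.3 if $\gamma\le c_1/36$, and $2\gamma/L^2<2/\gamma<72/c_1$ otherwise.

Table 1 evaluates the number by which each estimate divides the squared error per iteration. Larger is better.

**Table 1.** Comparison for $\gamma=1$, $c_1=1$, $c_2=0.8$

| $\lambda$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Estimate (1.4) | 1.040 | 1.080 | 1.120 | 1.160 |
| Exact one-step value $q(\lambda)^{-2}$ | 1.168 | 1.272 | 1.312 | 1.288 |
| Asymptotic value $\rho^{-2}$ under Theorem 2.5 | 1.202 | 1.374 | 1.453 | 1.404 |

The long steps of Theorem 2.4 can give a better rate than any one-step contraction estimate. For $\gamma=1$, $c_1=100$ and $c_2=0.01$, the maximum of $q(\lambda)^{-2}$ is $1.0099$, attained at $\lambda=0.005$. Theorem 2.4 with $\lambda=0.008$ gives $1+\kappa\approx1.0152$.

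Two questions remain open here. One is the exact value of $\lambda^*$ when $c_2<\gamma$. The other is the exact asymptotic rate over the whole class $\mathcal F(\gamma,c_1,c_2)$, since Theorem 2.3(ii) concerns a single iteration.

## References

[1] P. K. Anh and T. N. Hai, Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems, Numer. Algorithms 76 (2017), 67-91.

[2] P. N. Anh and P. M. Tuan, Modified projection method extended to strongly pseudomonotone Ky Fan inequalities, JP J. Fixed Point Theory Appl. 9 (2014), 143-157.

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[4] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014), 451-482.

[5] P. M. Duc, L. D. Muu and N. V. Quy, Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems, Pac. J. Optim. 12 (2016), 833-845.

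[6] F. Facchinei and J. S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[7] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961), 305-310.

[8] D. V. Hieu, New inertial algorithm for a class of equilibrium problems, Numer. Algorithms, doi:10.1007/s11075-018-0532-0; arXiv:1710.06544.

[9] D. V. Hieu, The convergence rate of a golden ratio algorithm for equilibrium problems, arXiv:1810.03564, 2018.

[10] P. D. Khanh and P. T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, J. Global Optim. 58 (2014), 341-350.

[11] G. Mastroeni, On auxiliary principle for equilibrium problems, Equilibrium Problems and Variational Models, P. Daniele, F. Giannessi and A. Maugeri, eds., Kluwer, Dordrecht, 2003.

[12] L. D. Muu and T. D. Quoc, Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model, J. Optim. Theory Appl. 142 (2009), 185-204.

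[13] L. D. Muu and N. V. Quy, On existence and solution methods for strongly pseudomonotone equilibrium problems, Vietnam J. Math. 43 (2015), 229-238.

[14] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020), 2251-2271.

[15] P. T. Vuong and J. J. Strodiot, A dynamical system for strongly pseudo-monotone equilibrium problems, J. Optim. Theory Appl. 185 (2020), 767-784.
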